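# A Vanishing-Error Converse and a Channel-Capacity Threshold for Private Matrix-Product Retrieval under Full-Transcript Security

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user holding $\mathbf A\in\mathbb F_q^{m\times m}$ privately retrieves $\mathbf A^\top\mathbf B^{(\theta)}$ from replicated colluding servers. The files are $\mathbf B^{(\ell)}=\mathbf A+\mathbf N^{(\ell)}$, with i.i.d. innovations of entropy $h$ per entry. Under full-transcript security and a common-support hypothesis, Aliasgari and Nejatbakhsh proved that exact recovery forces retrieval over the join of all possible row spaces of $\mathbf A^\top$. They asked whether the simultaneous decodability behind this bound persists under vanishing error. We show that the answer depends on whether the library reveals the rows of $\mathbf A$.

For every operand law, we prove a lower bound that charges for the product and for each row of the file whose counterpart in $\mathbf A$ is hard to guess from the library and the other rows. We then take nonuniform innovations of full support, and $\mathbf A$ uniform among the matrices whose rows span a fixed $k$-dimensional code, with $m-k\to\infty$. For all but a vanishing fraction of codes the bound is tight:
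$$D^*=\frac{m^2}{C_{\rm PIR}}\min\Big\{h,\ \frac km\log q+p_mh\Big\}+o(m^2).$$
Here $p_m$ is the normal approximation to the block error probability on the channel from an operand entry to its stored copies. Below the capacity of that channel the functional converse is tight, and above it the full-file download is necessary. For a uniformly random rank-$k$ operand we prove the same lower bound and determine $D^*$ at high rank and, for aperiodic innovations, at sufficiently low rank.

## I. Introduction

Private information retrieval (PIR) conceals which file a user wants [2], and secure matrix multiplication conceals the matrix that multiplies it [3], [4]. Aliasgari and Nejatbakhsh [1] study both requirements when every stored file is a noisy copy of the user's operand. For operands of rank $k<m$ they give two lower bounds on the download $D$. The *functional converse* [1, Thm. 15] is
$$D\ge H(\mathbf A^\top\mathbf B^{(\theta)}\mid\mathbf A)/C_{\rm PIR}-o(km).\tag{1}$$
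The *join converse* [1, Thm. 20] is
$$D\ge H(G_m\mathbf N^{(\theta)})/C_{\rm PIR},\tag{2}$$
where the rows of $G_m$ span the sum of all possible row spaces of $\mathbf A^\top$.

The second bound can be far larger. It assumes full-transcript security, common conditional library support, and exact correctness. *Its extension to vanishing error assumes, in addition, that the transcript nearly determines $G_m\mathbf N^{(\theta)}$* [1, Cor. 25]. Whether this simultaneous-decodability condition (SD) follows from the security definitions is the first open problem in the conclusion of [1]. It is the subject of this paper.

### A. This Work and Main Results

We keep full-transcript security and allow vanishing error. The central fact is an alternative that holds for each row. Whenever the user decodes correctly, either row $i$ of the file lies in a short list known to the user, or row $i$ of $\mathbf A$ equals a guess computed from the library, the transcript and the other rows. Rows of $\mathbf A$ that are hard to guess therefore force the corresponding rows of the file to be delivered.

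When the rows of $\mathbf A$ are words of a linear code, guessing a row is channel decoding. Let $I_L$ be the capacity of the channel that outputs $L$ noisy copies of its input. For the operands described in the abstract and almost all codes, the normalized download $D^*C_{\rm PIR}/m^2$ has three regimes.

- At code rates $\frac km\log q$ below $I_L$, it tends to the functional value $\min\{h,\frac km\log q\}$.
- At rates above $I_L$, it tends to the full-file value $h$. This part holds for every code.
- In a window of $O(\sqrt m)$ ranks around the threshold, the block error probability enters the leading term.

*Scope.* The code is part of the operand law and is known to the servers. The row space of $\mathbf A^\top$, which is the concealed object in [1], is uniformly distributed whatever the code. Our converses do not cover security against $P_c$ servers only.

### B. Main Contributions

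1. **A vanishing-error converse for every operand law.** Theorem 6 needs neither exact correctness, common support, nor (SD). At the scale $m^2$ it contains (1), and it reaches the full-file value when almost all rows are hard to guess.
2. **The optimal download for coded operands.** Theorems 9 and 10 match for almost all codes when the innovations are nonuniform with full support. Corollary 11 determines exactly when (SD) is forced in this class. Under vanishing error, (1) can be too small and (2) too large, each by an arbitrarily large factor.
3. **Uniformly random rank-$k$ operands.** For these innovations, the full-file download is necessary above $I_L$. If they are also aperiodic, the functional value is attained for small $k/m$ (Theorem 12). The ranks in between remain open.
4. **A one-way computation bound without smoothness.** Corollary 3 shows, for an arbitrary joint law, that computing $\mathbf A^\top\mathbf B$ requires the Slepian–Wolf rate when the rows of $\mathbf A$ are hard to guess.

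### C. Relationship to Prior Work

Ahlswede and Csiszár [5] showed that computing a sensitive function with decoder side information requires the Slepian–Wolf rate for positive i.i.d. sources. El Gamal [6] simplified the proof. Kuzuoka and Watanabe [7], [8] extended the result to *smooth* sources, in which changing one side-information symbol changes the joint probability by at most a constant factor. The inner product is an example in [8]. We take from this line the idea of comparing decoder outputs on side informations that differ in one place.

Our sources are not smooth. Changing one entry of a rank-$k$ matrix typically gives a matrix of probability zero. Changing one row to another codeword can change the probability by an exponential factor, and the decoder does not know which of the exponentially many replacements are plausible. Lemma 1 overcomes this by using the matrix-valued output. Its proof counts paths by their endpoints, as in Moore-type bounds [9].

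Orlitsky and Roche [10] and Malak [11] code over many independent copies of a fixed source. In the side-information problem of [10], full support and a full join force the Slepian–Wolf rate at every rank. Our threshold concerns a single product of growing dimension.

The remaining ingredients are standard. The PIR recursion is that of Sun and Jafar [2], in the refined-storage form of [1, Thm. 12], with dependent messages as in [12]. We also use Marton's coupling inequality [13], threshold bounds from channel coding [14], and linear source coding [15]. Low-rank recovery over finite fields is studied in [16] under a different measurement model.

**Organization.** Section II gives the model and Section III the general converse. Section IV treats coded and uniformly random operands. Section V gives binary examples, Section VI discusses open questions, and Section VII concludes. The appendices prove the auxiliary estimates.

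## II. Problem Formulation

### A. Notation

Logarithms are binary. Asymptotics are in $m$, with $q,L,N,P_c$ and the innovation law fixed, and $m\ge4$ throughout. Put $\omega(x)=H_2(x)+x\log q$, where $H_2$ is the binary entropy. This function is concave, and increasing on $[0,\frac12]$.

Rows are written as column vectors. If $a_i$ and $x_i$ are the rows of $\mathbf A$ and $\mathbf X$, then
$$\mathbf A^\top\mathbf X=\sum_{i=1}^m a_ix_i^\top.$$
We write $\mathbf A_{-i}$ for $\mathbf A$ without row $i$, and $\mathbf X_u$ for the rows indexed by $u\subseteq[m]$.

### B. Data Model

The library is $\mathbf B=(\mathbf B^{(1)},\dots,\mathbf B^{(L)})$, where $\mathbf B^{(\ell)}=\mathbf A+\mathbf N^{(\ell)}$. All innovation entries are i.i.d. with law $P_N$ and entropy $h$. The demand $\theta$ is uniform on $[L]$. The operand, the innovations, $\theta$ and the user's randomness $\mathcal R$ are mutually independent. All alphabets are finite.

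### C. System Model

Each of $N$ servers stores $\mathbf B$. Server $j$ receives a query $Q_j$, a function of $(\theta,\mathbf A,\mathcal R)$, and returns $Y_j$, a function of $(Q_j,\mathbf B)$. The user estimates $\mathbf A^\top\mathbf B^{(\theta)}$ with error probability $\varepsilon$. The download is $D=\sum_jH(Y_j)$. For $1\le P_c<N$, put
$$\rho=P_c/N,\qquad 1/C_{\rm PIR}=1+\rho+\dots+\rho^{L-1}.$$

Let $V=(\theta,Q_{1:N},Y_{1:N})$. Given $(\theta,\mathbf A)$, the variables $\mathcal R$ and $\mathbf B$ are independent. Fixing the queries constrains only $\mathcal R$, and then fixing the answers constrains only $\mathbf B$. They are therefore independent given $(V,\mathbf A)$, so we may take the decoder to be a function $\psi(V,\mathbf A)$ without increasing $\varepsilon$.

### D. Privacy and Security Constraints

**Definition 1 (Admissibility).** A protocol is *admissible* if it satisfies the index privacy and full-transcript security conditions of [1]:
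$$I(\theta;Q_{\mathcal T},Y_{\mathcal T},\mathbf B\mid\mathbf A)=0\quad\text{for all }|\mathcal T|\le P_c,\tag{3}$$
$$I(\mathbf A;Q_{1:N},Y_{1:N}\mid\mathbf B,\theta)=0.\tag{4}$$

Condition (4) holds whenever the queries do not depend on $\mathbf A$. Since $\theta$ is independent of $(\mathbf A,\mathbf B)$, it says that $\mathbf A-\mathbf B-V$ is a Markov chain.

We write $D^*=F_m+o(m^2)$ if every admissible sequence with $\varepsilon\to0$ has $D\ge F_m-o(m^2)$, and some such sequence has $D\le F_m+o(m^2)$. When the join is $\mathbb F_q^m$, as it is throughout Section IV, simultaneous decodability reads
$$H(\mathbf N^{(\theta)}\mid V,\mathbf A)=o(m^2).\tag{SD}$$

## III. A Vanishing-Error Converse for Every Operand Law

**Definition 2 (Row guessability).** The guessability of row $i$ is the random variable
$$\mu_i=\max_{x\in\mathbb F_q^m}\Pr[a_i=x\mid\mathbf A_{-i},\mathbf B].$$
For $\eta\ge0$, let $\mathcal U_\eta=\{i:\mu_i\le\eta\}$.

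### A. Two Tools: An Ordering Lemma and the Guess-or-List Alternative

Let $f:\mathbb F_q^m\to\mathbb F_q^{m\times m}$ be any function. Say that distinct points $x,x'$ are *joined with slope* $b\in\mathbb F_q^m$ if
$$f(x')-f(x)=(x'-x)\,b^\top.$$
The slope of a joined pair is unique, since $x'-x\ne0$. Put $d_m=q^{2\lceil\sqrt m\rceil+1}$.

**Lemma 1 (Ordering).** For every $f$, the points of $\mathbb F_q^m$ can be ordered so that each point is joined to later points with fewer than $d_m$ distinct slopes.

*Proof.* It suffices to show that every nonempty $\mathcal X\subseteq\mathbb F_q^m$ contains a point with fewer than $d_m$ slopes to other points of $\mathcal X$. Removing such points one at a time then gives the order.

Suppose $\mathcal X$ has no such point. Put $r=\lceil\sqrt m\rceil$ and fix $x_0\in\mathcal X$. We count walks $x_0,x_1,\dots,x_r$ in $\mathcal X$ whose consecutive points are joined with linearly independent slopes $b_1,\dots,b_r$.

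At each step at least $d_m$ slopes are available, and at most $q^{r-1}$ lie in the span of the earlier ones. Different slopes lead to different points. The number of walks is therefore at least $(d_m-q^{r-1})^r>q^{2r^2}$.

For such a walk, with steps $v_j=x_j-x_{j-1}$,
$$f(x_r)-f(x_0)=\sum_{j=1}^r v_jb_j^\top.$$
Because the $b_j$ are independent, the column space of this matrix is exactly $\mathrm{span}(v_1,\dots,v_r)$. Thus the endpoint $x_r$ determines a subspace of dimension at most $r$ that contains every step. At most $q^{r^2}$ walks end at any one point, so there are at most $q^{m+r^2}\le q^{2r^2}$ walks in all. This is a contradiction. ∎

The next result does not use the additive model.

**Proposition 2 (Guess or list).** Let $\mathbf A-\mathbf B-V$ be any Markov chain with $\mathbf A\in\mathbb F_q^{m\times m}$. Let $\mathbf X\in\mathbb F_q^{m\times m}$ be a function of $(\mathbf B,V)$, with rows $x_i$, and let $\psi$ be any decoder. There are lists $\mathcal L_i=\mathcal L_i(V,\mathbf A)$ of size less than $d_m$ such that, for every $i$,
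$$\Pr\big[\psi(V,\mathbf A)=\mathbf A^\top\mathbf X\ \text{ and }\ x_i\notin\mathcal L_i\ \big|\ \mathbf A_{-i},\mathbf B\big]\le\mu_i.\tag{5}$$

*Proof.* Extend $\psi$ arbitrarily to all inputs. Given $(V,\mathbf A_{-i})$, let $f(z)$ be the output of $\psi$ when row $i$ of the operand is set to $z$. Fix an order for this $f$ as in Lemma 1. Let $\mathcal L_i$ be the set of slopes that join $a_i$ to later points.

Define
$$\mathcal Z=\Big\{z:\ f(z)=z\,x_i^\top+\sum_{j\ne i}a_jx_j^\top\Big\},$$
and let $\hat a$ be its last element, or $0$ if it is empty. Then $\hat a$ is a function of $(V,\mathbf A_{-i},\mathbf B)$. Any two points of $\mathcal Z$ are joined with slope $x_i$.

If the decoder is correct, then $a_i\in\mathcal Z$. If also $a_i\ne\hat a$, then $a_i$ is joined to the later point $\hat a$ with slope $x_i$, so $x_i\in\mathcal L_i$. The event in (5) therefore implies $a_i=\hat a$.

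By the Markov property, further conditioning on $V$ does not change the law of $a_i$ given $(\mathbf A_{-i},\mathbf B)$. Hence $\Pr[a_i=\hat a\mid V,\mathbf A_{-i},\mathbf B]\le\mu_i$. ∎

We use the list form of Fano's inequality. If a vector of $\mathbb F_q^m$ lies in a known list of size at most $d_m$ except with probability $\delta$, its conditional entropy is at most
$$1+\log d_m+\delta\,m\log q=\delta\,m\log q+O(\sqrt m).\tag{6}$$

**Corollary 3 (One-way computation for arbitrary sources).** Let $\mathbf A,\mathbf B$ be $m\times m$ matrices with any joint law, and put $\bar\mu=\frac1m\sum_i\mathbb E\mu_i$. Suppose $\mathbf A-\mathbf B-V$ is a Markov chain and $\mathbf A^\top\mathbf B$ can be decoded from $(V,\mathbf A)$ with error $\varepsilon$. Then
$$H(V)\ge H(\mathbf B\mid\mathbf A)-(\varepsilon+\bar\mu)m^2\log q-O(m^{3/2}).$$

*Proof.* By (5), row $i$ of $\mathbf B$ misses its list with probability at most $\varepsilon+\mathbb E\mu_i$. Sum (6) over the rows and use $H(V)\ge H(\mathbf B\mid\mathbf A)-H(\mathbf B\mid V,\mathbf A)$. ∎

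### B. The Lower Bound

The set $\mathcal U_\eta$ depends on all the files, so conditioning on it makes them dependent. Two lemmas, proved in Appendix A, handle this.

**Lemma 4 (Colluding recursion).** Assume (3). Let $S,W_1,\dots,W_L$ be functions of $(\mathbf A,\mathbf B)$ such that $S$ determines $\mathbf A$. Then
$$D\ge\sum_{t=1}^L\rho^{t-1}\big[H(W_t\mid S,W_{1:t-1})-L\,H(W_\theta\mid V,S)\big].$$

**Lemma 5 (Stability under conditioning).** Let $\mathbf N$ be an innovation matrix and suppose $I(\mathbf N;\Xi)\le m$. For each value $\xi$, let $F_\xi$ be a linear map, and let $\phi(\xi)$ be the entropy of $F_\xi(\mathbf N)$ under the unconditioned law of $\mathbf N$. Then
$$H(F_\Xi(\mathbf N)\mid\Xi)\ge\mathbb E\phi(\Xi)-m^2\omega(m^{-1/2}).$$

For a fixed matrix $\mathbf a$ and a fixed set $u\subseteq[m]$, define
$$\mathsf H(\mathbf a,u)=H(\mathbf a^\top\mathbf N,\ \mathbf N_u).$$
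Adding an index to $u$ increases $\mathsf H$ by an amount between $0$ and $mh$. At the two extremes, $\mathbb E\,\mathsf H(\mathbf A,\emptyset)$ is the entropy in (1), and $\mathsf H(\mathbf a,[m])=m^2h$.

**Theorem 6 (Converse under full-transcript security).** For every operand law, every $P_N$ and every $\eta\ge0$, an admissible protocol with error probability $\varepsilon$ satisfies
$$D\ge\frac{\mathbb E\,\mathsf H(\mathbf A,\mathcal U_\eta)}{C_{\rm PIR}}-O(\Delta),\tag{7}$$
$$H(\mathbf N^{(\theta)}\mid V,\mathbf A)\le m^2h-\mathbb E\,\mathsf H(\mathbf A,\mathcal U_\eta)+O(\Delta),\tag{8}$$
where $\Delta=(\varepsilon+\eta)m^2+m^{3/2}\log m$. The implied constants depend only on $q$ and $L$.

*Proof.* Write $\mathcal U=\mathcal U_\eta$, $S=(\mathbf A,\mathcal U)$ and $W_\ell=(\mathbf A^\top\mathbf N^{(\ell)},\mathbf N^{(\ell)}_{\mathcal U})$.

*Step 1 (The transcript delivers $W_\theta$).* Apply Proposition 2 with $\mathbf X=\mathbf B^{(\theta)}$. The event $i\in\mathcal U$ is determined by $(\mathbf A_{-i},\mathbf B)$, so
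$$\Pr[i\in\mathcal U,\ x_i\notin\mathcal L_i]\le\varepsilon+\eta.$$
Apply (6) to each row, replacing rows outside $\mathcal U$ by a constant, and apply Fano's inequality to the product. Subtracting the known contributions of $\mathbf A$ gives
$$H(W_\theta\mid V,S)=O(\Delta).\tag{9}$$

*Step 2 (Each $W_t$ keeps its entropy).* Let $\Xi=(S,\mathbf N^{(1)},\dots,\mathbf N^{(t-1)})$. The innovation $\mathbf N^{(t)}$ is independent of the operand and the earlier innovations, so $I(\mathbf N^{(t)};\Xi)\le H(\mathcal U)\le m$. The variable $\Xi$ determines $(S,W_{1:t-1})$ and the linear map $\mathbf N^{(t)}\mapsto W_t$. Lemma 5 gives
$$H(W_t\mid S,W_{1:t-1})\ge H(W_t\mid\Xi)\ge\mathbb E\,\mathsf H(\mathbf A,\mathcal U)-O(m^{3/2}\log m).\tag{10}$$

*Step 3 (Conclusion).* Substituting (9) and (10) into Lemma 4 proves (7). For (8), write
$$H(\mathbf N^{(\theta)}\mid V,\mathbf A)\le H(\mathcal U)+H(W_\theta\mid V,S)+H(\mathbf N^{(\theta)}\mid W_\theta,S,\theta).$$
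The last term is the average over $t$ of $H(\mathbf N^{(t)}\mid S)-H(W_t\mid S)$. Bound the first entropy above by $m^2h$ and the second below by (10). ∎

## IV. Coded Operands: Converse, Achievability, and the Threshold

**Assumption 1.** In this section $P_N$ has full support and is not uniform. The rank $k=k_m\ge1$ satisfies $m-k\to\infty$.

**Definition 3 (Coded operand).** For a $k$-dimensional code $\mathcal C\subseteq\mathbb F_q^m$, let $P_{\mathcal C}$ be the uniform law on the $m\times m$ matrices whose rows span $\mathcal C$.

This law is invariant under left multiplication by invertible matrices. The row space of $\mathbf A^\top$ is therefore uniform among the $k$-dimensional subspaces, and the join is $\mathbb F_q^m$. Full support gives the common-support hypothesis of [1]. Under exact correctness, (2) thus gives $D\ge m^2h/C_{\rm PIR}$ for every $k$ and $\mathcal C$.

### A. Tools: The Library Channel

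The *library channel* maps $x\in\mathbb F_q$ to $(x+Z_1,\dots,x+Z_L)$, where the $Z_\ell$ are i.i.d. with law $P_N$. By translation symmetry, the uniform input achieves its capacity $I_L$. Let $\imath$ be the information density under that input, and let $\sigma^2=\operatorname{Var}\imath$.

We have $\sigma>0$. Every input has positive posterior probability at every output, so a constant $\imath$ would make all posteriors uniform. That would force $P_N$ to be uniform.

With $\Phi$ the standard normal distribution function, define
$$R_m=\frac km\log q,\qquad p_m=\Phi\Big(\frac{\sqrt m\,(R_m-I_L)}{\sigma}\Big),\qquad\Gamma_m=\min\{h,\ R_m+p_mh\}.$$

Let $P(y\mid x)$ describe $m$ uses of the channel. The largest posterior probability of a codeword is
$$\nu(y)=\frac{\max_{x\in\mathcal C}P(y\mid x)}{\sum_{x\in\mathcal C}P(y\mid x)}.$$
Let $\nu_i$ be its value on the $L$ stored copies of row $i$. Adding one codeword to all $L$ copies leaves $\nu$ unchanged. Hence, when the rows of $\mathbf A$ lie in $\mathcal C$, the $\nu_i$ depend only on the innovations. They are i.i.d. and independent of $\mathbf A$.

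**Definition 4 (Regular codes).** Put $\pi(\mathcal C)=\Pr[\nu_1<1-m^{-2}]$. A sequence of codes is *regular* if $\pi(\mathcal C_m)\le p_m+o(1)$.

The next two lemmas are proved in Appendix B.

**Lemma 7 (Rows are decodable or hard to guess).** There is a sequence $\kappa_m=O(m^{-1/2}\log m)$ for which $\gamma(\mathcal C)=\pi(\mathcal C)-p_m+\kappa_m$ has the following properties.

(a) For every code, $\gamma(\mathcal C)\ge0$, and for every $\eta>0$,
$$\Pr[\nu_1\le\eta]\ge p_m-\kappa_m-\gamma(\mathcal C)/\eta.$$

(b) The average of $\gamma(\mathcal C)$ over all $k$-dimensional codes is at most $2\kappa_m$.

By Markov's inequality, all but an $O(m^{-1/4}\log m)$ fraction of codes have $\gamma\le m^{-1/4}$. Any sequence of such codes is regular. If $p_m\to1$, every sequence of codes is regular.

**Lemma 8 (Entropy of the product and a set of rows).** For $\mathbf A\sim P_{\mathcal C}$ and fixed $u\subseteq[m]$, uniformly in $\mathcal C$ and $u$,
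$$\mathbb E\,\mathsf H(\mathbf A,u)=m\min\{mh,\ k\log q+|u|h\}+O(m^{3/2}).$$

In particular, the entropy in (1) is $m^2\min\{h,R_m\}+o(m^2)$.

### B. Converse

**Theorem 9.** Under Assumption 1, let $\mathbf A\sim P_{\mathcal C_m}$ for a regular sequence of codes, or let $\mathbf A$ be uniform among all matrices of rank $k$. Every admissible sequence with vanishing error satisfies
$$D\ge\frac{m^2\Gamma_m}{C_{\rm PIR}}-o(m^2),\qquad H(\mathbf N^{(\theta)}\mid V,\mathbf A)\le m^2(h-\Gamma_m)+o(m^2).$$

*Proof.* By Theorem 6, it suffices to find $\eta\to0$ with $\mathbb E\,\mathsf H(\mathbf A,\mathcal U_\eta)\ge m^2\Gamma_m-o(m^2)$.

For a regular sequence, $\gamma(\mathcal C_m)\to0$. Take $\eta=\sqrt{\gamma(\mathcal C_m)}+1/m$, and let $\mathcal U'=\{i:\nu_i\le\eta\}$. This set is independent of $\mathbf A$. Its size is binomial, with mean at least $(p_m-o(1))m$ by Lemma 7(a) and standard deviation at most $\sqrt m$. Lemma 8 gives
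$$\mathbb E\,\mathsf H(\mathbf A,\mathcal U')\ge m^2\Gamma_m-o(m^2).\tag{11}$$

If $\mathbf A_{-i}$ has rank $k$, then $a_i$ is uniform on the code given $\mathbf A_{-i}$, and the other library rows give no further information about it. In that case $\mu_i=\nu_i$.

The rank of $\mathbf A_{-i}$ is below $k$ exactly when the $i$th unit vector lies in the column space of $\mathbf A$. This has probability at most $q^{k-m}$. Hence $\mathbb E|\mathcal U'\setminus\mathcal U_\eta|\le mq^{k-m}=o(m)$. Each missing row costs at most $mh$, so (11) also holds with $\mathcal U_\eta$ in place of $\mathcal U'$.

Under the uniform rank-$k$ law, the span $\mathcal C$ of the rows is a uniformly random code, and the conditional law of $\mathbf A$ is $P_{\mathcal C}$. If $\mathbf A_{-i}$ has rank $k$, it determines $\mathcal C$, so again $\mu_i=\nu_i$. Take $\eta=m^{-1/8}$. The computation above holds uniformly over the codes with $\gamma\le m^{-1/4}$, and these have probability $1-o(1)$. ∎

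### C. Achievability

**Theorem 10.** Under Assumption 1, let the rows of $\mathbf A$ lie in a fixed $k$-dimensional code $\mathcal C_m$, with any law. There is an admissible sequence with vanishing error and
$$D\le\frac{m^2}{C_{\rm PIR}}\min\{h,\ R_m+\pi(\mathcal C_m)h\}+o(m^2).$$

*Proof.* *Step 1 (Retrieval layer).* The scheme of [2] works over a sufficiently large fixed extension field, on blocks of fixed length. It retrieves one of $L$ files exactly, whatever their contents, at rate $C_{\rm PIR}$. Its queries depend only on $(\theta,\mathcal R)$, and any $P_c$ of them have a joint law independent of $\theta$.

Run it on $L$ sketches of $s$ symbols each, computed by the servers from $\mathbf B$. This satisfies (3) and (4), and downloads $s\log q/C_{\rm PIR}+O(1)$ bits.

*Step 2 (Row syndromes).* At most $2^{mh+m^{2/3}}$ vectors have probability at least $2^{-mh-m^{2/3}}$ under $P_N^{m}$. By Hoeffding's inequality, an innovation row lies outside this set with probability $e^{-\Omega(m^{1/3})}$. A random linear map to $\lceil(mh+2m^{2/3})/\log q\rceil$ symbols confuses the row with another member of the set with probability at most $2^{-m^{2/3}}$.

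We may therefore fix a linear map $\mathbf P$ with $mh+o(m)$ output bits from which an innovation row is recovered with error $o(1/m)$. Given the syndrome under $\mathbf P$ of row $i$ of a file, the user subtracts $\mathbf Pa_i$ and recovers that row. Using all $m$ syndromes as the sketch attains the value $h$ in the minimum, for every operand law.

*Step 3 (Decoding at the servers).* The servers compute $\mathcal J=\{i:\nu_i<1-m^{-2}\}$ and, for each $i\notin\mathcal J$, the most likely codeword $\hat a_i$. If file $\ell$ has rows $b_i^{(\ell)}$, its sketch consists of:

- the indicator of $\mathcal J$, using $m$ symbols;
- the matrix $\sum_{i\notin\mathcal J}\hat a_i(b_i^{(\ell)})^\top$, using $km$ symbols because its columns lie in the code;
- the syndromes $\mathbf Pb_i^{(\ell)}$ for $i\in\mathcal J$, padded or truncated to $\lceil\pi(\mathcal C_m)m+m^{2/3}\rceil$ syndromes.

This takes $m^2(R_m+\pi(\mathcal C_m)h)+o(m^2)$ bits. The user recovers the rows in $\mathcal J$ and adds $\sum_{i\in\mathcal J}a_i(b_i^{(\theta)})^\top$ to the second item.

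*Step 4 (Error).* Truncation has probability $o(1)$ by Chebyshev's inequality. A syndrome error has probability $o(1)$ by a union bound.

For $i\notin\mathcal J$ the most likely codeword is unique, so the event $\{i\notin\mathcal J,\ \hat a_i\ne a_i\}$ depends only on the innovations. Its probability can thus be computed for a uniform codeword, where it equals $\mathbb E[(1-\nu_i)\mathbf 1\{i\notin\mathcal J\}]\le m^{-2}$. A union bound over the rows finishes the proof. ∎

### D. Optimal Download and Simultaneous Decodability

**Corollary 11 (Tight characterization).** Under Assumption 1, let $\mathbf A\sim P_{\mathcal C_m}$ for a regular sequence of codes. Then
$$D^*=\frac{m^2}{C_{\rm PIR}}\min\{h,\ R_m+p_mh\}+o(m^2).$$
Every admissible vanishing-error sequence satisfies (SD) if and only if $\Gamma_m\to h$.

*Proof.* The formula combines Theorems 9 and 10. If $\Gamma_m\to h$, the second inequality of Theorem 9 is (SD).

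Conversely, suppose the protocols of Theorem 10 satisfy (SD). Lemma 4 with $S=\mathbf A$ and $W_\ell=\mathbf N^{(\ell)}$ then gives $D\ge m^2h/C_{\rm PIR}-o(m^2)$, which forces $\Gamma_m\to h$. ∎

**Remark 1 (The threshold).** Suppose $R_m\to R$. If $R<I_L$, then $\Gamma_m\to\min\{h,R\}$ and (1) is tight. If $R>I_L$, then $\Gamma_m\to h$, and the join converse extends to vanishing error for every code. When $I_L<h$, the limit jumps from $I_L$ to $h$. For $R<\min\{I_L,h\}$, the protocols of Theorem 10 meet every hypothesis of [1, Cor. 25] other than (SD) and violate its conclusion.

### E. Uniformly Random Operands of Rank $k$

Call $P_N$ *aperiodic* if no nonzero shift leaves it unchanged. For prime $q$, every nonuniform law is aperiodic.

**Theorem 12.** Under Assumption 1, let $\mathbf A$ be uniform among all matrices of rank $k$.

(a) If $\Gamma_m\to h$, in particular if $\liminf R_m>I_L$, then $D^*=m^2h/C_{\rm PIR}+o(m^2)$. Every admissible vanishing-error sequence then satisfies (SD).

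(b) If $P_N$ is aperiodic, there is a constant $\alpha_0>0$, depending only on $q$ and $P_N$, such that $D^*=km\log q/C_{\rm PIR}+o(m^2)$ whenever $k\le\alpha_0m$.

*Proof.* Part (a) follows from Theorem 9 and Step 2 of the proof of Theorem 10.

For (b), Appendix C shows that, for small $\alpha_0$, the servers can recover $\mathbf A$ from $\mathbf B^{(1)}$ with vanishing error. They form the reduced row-echelon basis of the row space of $\mathbf A^\top$ and multiply each file by it. The resulting sketches have $km$ symbols and are retrieved as in Step 1. Theorem 9 gives the matching lower bound once $\alpha_0\log q\le h$. ∎

## V. Binary Correlation Models

Let $q=2$, $L=4$ and $P_N=\mathrm{Bern}(p)$. For $p=0.3$ we have $h\approx0.881$ and $I_4\approx0.381$. For $p=0.45$ we have $h\approx0.993$ and $I_4\approx0.028$. The table gives limiting values of $D\,C_{\rm PIR}/m^2$ for regular codes.

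| $p$ | $k$ | Functional bound (1) | Exact-correctness bound (2) | Vanishing-error optimum |
|---|---|---|---|---|
| 0.30 | $\lfloor0.35m\rfloor$ | 0.350 | 0.881 | 0.350 |
| 0.30 | $\lfloor I_4m\rfloor$ | 0.381 | 0.881 | 0.821 |
| 0.30 | $\lfloor0.40m\rfloor$ | 0.400 | 0.881 | 0.881 |
| 0.45 | $\lfloor0.025m\rfloor$ | 0.025 | 0.993 | 0.025 |
| 0.45 | $\lfloor0.03m\rfloor$ | 0.030 | 0.993 | 0.993 |

In the second row $p_m\to\frac12$, and the optimum lies strictly between the two earlier expressions. In the last row it is about $33$ times the functional bound. As $p\to\frac12$, we have $I_L\to0$ and $h\to1$, so the jump ratio $h/I_L$ is unbounded.

A larger library can also make retrieval cheaper. Take $p=0.3$, $k=\lfloor0.35m\rfloor$ and $(N,P_c)=(8,2)$. Since $I_2\approx0.219<0.35<I_4$, the optimal download for almost all codes is about $1.102\,m^2$ with two files and $0.465\,m^2$ with four.

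## VI. Discussion

### A. On the Relationship to the Join Converse

Exact correctness makes the servers answer for every operand of positive posterior probability. Vanishing error lets them disregard unlikely operands, so the support of the posterior no longer determines the cost.

The protocols below the threshold satisfy (4), but that guarantee is relative: there the library already reveals $\mathbf A$ with high probability. For regular codes, every first-order saving over the full-file download comes from rows that the servers can decode themselves.

### B. Extensions and Open Problems

For the uniform rank-$k$ law, we have not determined $D^*$ between the two ranges of Theorem 12. A row can be easy to guess from the library and the other rows even if the library alone does not determine $\mathbf A$. Theorem 6 gains nothing from such a row.

We also do not determine $D^*$ for nonregular codes. Under security against only $P_c$ servers, the chain $\mathbf A-\mathbf B-V$ can fail, and Proposition 2 no longer applies.

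## VII. Conclusion

Simultaneous decodability does not follow from the security definitions under vanishing error. It does follow from full-transcript security when almost all rows of the operand are hard to guess. For coded operands under Assumption 1 and almost all codes, the resulting converse is tight to first order, including in the critical window around the capacity of the library channel.

## Appendix A. Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Let $Q^{[t]}$ and $Y^{[t]}$ be the full query and answer vectors at demand $t$, and put $G_t=(S,W_{1:t})$. We use three facts.

1. Each $Q^{[t]}$ is independent of $\mathbf B$ given any $G_s$. Indeed, $G_s$ is a function of $(\mathbf A,\mathbf B)$ that determines $\mathbf A$, and $\mathcal R$ is independent of $(\mathbf A,\mathbf B)$.
2. By (3), for $|\mathcal T|\le P_c$ the law of $(Q^{[t]}_{\mathcal T},Y^{[t]}_{\mathcal T},\mathbf A,\mathbf B)$ does not depend on $t$.
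3. Since $\theta$ is uniform, $H(W_t\mid Q^{[t]},Y^{[t]},S)\le\delta:=L\,H(W_\theta\mid V,S)$.

Put $e_t=H(Y^{[t]}\mid Q^{[t]},G_{t-1})$. Fact 2 gives $D=\sum_jH(Y_j^{[1]})\ge e_1$. The chain rule and Facts 1 and 3 give
$$e_t\ge H(W_t\mid G_{t-1})-\delta+H(Y^{[t]}\mid Q^{[t]},G_t).$$

For $t<L$ and $|\mathcal T|=P_c$,
$$\begin{aligned}
H(Y^{[t]}\mid Q^{[t]},G_t)&\ge H(Y^{[t]}_{\mathcal T}\mid Q^{[t]},G_t)
=H(Y^{[t]}_{\mathcal T}\mid Q^{[t]}_{\mathcal T},G_t)\\
&=H(Y^{[t+1]}_{\mathcal T}\mid Q^{[t+1]}_{\mathcal T},G_t)
\ge H(Y^{[t+1]}_{\mathcal T}\mid Q^{[t+1]},G_t).
\end{aligned}$$
The first equality uses Fact 1 and that $Y_{\mathcal T}$ is a function of $(Q_{\mathcal T},\mathbf B)$. The second uses Fact 2.

By Han's inequality, the average of the last expression over $\mathcal T$ is at least $\rho\,e_{t+1}$. Iterating from $t=1$ and dropping the final nonnegative entropy proves the lemma. ∎

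*Proof of Lemma 5.* We use Marton's inequality [13]. For a product law $P$ on $n$ coordinates and any law $P'$, there is a coupling in which the expected fraction of differing coordinates is at most $\sqrt{\mathrm{KL}(P'\|P)/n}$.

For each $\xi$, couple in this way a matrix $\mathbf N'$ with the law of $\mathbf N$ given $\Xi=\xi$ and a matrix $\mathbf N''$ with the unconditioned law. Let $\delta_\xi$ be the expected fraction of differing entries. Jensen's inequality gives
$$\mathbb E\delta_\Xi\le\sqrt{I(\mathbf N;\Xi)/m^2}\le m^{-1/2}.$$

By linearity of $F_\xi$, subadditivity of entropy and concavity of $\omega$,
$$\phi(\xi)\le H(F_\xi(\mathbf N'))+H(\mathbf N''-\mathbf N')\le H(F_\xi(\mathbf N'))+m^2\omega(\delta_\xi).$$
Average over $\xi$, using concavity of $\omega$ and its monotonicity on $[0,\frac12]$. ∎

## Appendix B. Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* Put $\bar P(y)=q^{-m}\sum_{x\in\mathbb F_q^m}P(y\mid x)$. For any transmitted $x$, the variable $\imath_m=\log(P(y\mid x)/\bar P(y))$ is a sum of $m$ independent copies of $\imath$. The Berry–Esseen theorem gives
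$$\Pr[\imath_m\le k\log q+s]=p_m+O(m^{-1/2}\log m)\qquad\text{for }|s|\le3\log m.\tag{12}$$
Let $\kappa_m$ be a sufficiently large constant multiple of $m^{-1/2}\log m$.

(a) Transmitting a uniform codeword shows that
$$\mathbb E\nu_1=\sum_yq^{-k}\max_{x\in\mathcal C}P(y\mid x).$$
Terms whose maximum is at most $q^k\bar P(y)/m$ contribute at most $1/m$. The others contribute at most $\Pr[\imath_m>k\log q-\log m]$. By (12),
$$\mathbb E\nu_1\le1-p_m+\kappa_m-m^{-2}.$$

On the other hand,
$$\mathbb E\nu_1\ge1-\pi(\mathcal C)-m^{-2}+\eta\Pr[\eta<\nu_1<1-m^{-2}].$$
Therefore $\eta\Pr[\eta<\nu_1<1-m^{-2}]\le\gamma(\mathcal C)$. This gives $\gamma(\mathcal C)\ge0$, that is, $\pi(\mathcal C)\ge p_m-\kappa_m$. It also gives $\Pr[\nu_1\le\eta]\ge\pi(\mathcal C)-\gamma(\mathcal C)/\eta$, and (a) follows.

(b) Transmit $0$, and put
$$\Lambda=\sum_{x\in\mathcal C\setminus\{0\}}\frac{P(y\mid x)}{P(y\mid0)}.$$
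A nonzero vector belongs to a uniformly random code with probability at most $q^{k-m}$. For fixed $y$, the mean of $\Lambda$ is thus at most $q^k2^{-\imath_m}$.

If $\imath_m>k\log q+3\log m$, Markov's inequality gives $\Lambda\le m^{-2}$ except with probability $1/m$. In that case $\nu(y)\ge1/(1+\Lambda)\ge1-m^{-2}$. By (12), the average of $\pi(\mathcal C)$ is at most $p_m+\kappa_m$. ∎

*Proof of Lemma 8.* Let $z\in\mathbb F_q^m$ vanish on $u$ and have i.i.d. entries of law $P_N$ elsewhere. Write $P_z$ for its law. Independence of the innovation entries gives
$$\mathsf H(\mathbf a,u)=m\big(|u|h+H(\mathbf a^\top z)\big).$$
The upper bound follows from $H(\mathbf a^\top z)\le\min\{(m-|u|)h,\ k\log q\}$.

The kernel of $\mathbf A^\top$ is a uniform subspace of dimension $m-k$, so it contains a given nonzero vector with probability at most $q^{-k}$. Jensen's inequality, applied over $\mathbf A$ for fixed $z$, gives
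$$\begin{aligned}
H(\mathbf A^\top z\mid\mathbf A)&=\mathbb E\Big[-\log\sum_{z'}P_z(z')\,\mathbf 1\{\mathbf A^\top(z'-z)=0\}\Big]\\
&\ge\mathbb E\big[-\log(P_z(z)+q^{-k})\big]\\
&\ge\mathbb E\min\{-\log P_z(z),\ k\log q\}-1.
\end{aligned}$$
The variable $-\log P_z(z)$ has mean $(m-|u|)h$ and standard deviation $O(\sqrt m)$. This proves the lower bound. ∎

## Appendix C. Recovery of a Uniform Low-Rank Operand

Aperiodicity and full support give
$$\zeta:=\max_{x\ne0}\sum_y\sqrt{P_N(y)P_N(y+x)}\in(0,1).$$
Decode $\mathbf A$ from $\mathbf B^{(1)}$ by maximum likelihood among the rank-$k$ matrices. By the union and Bhattacharyya bounds, the error probability is at most
$$\sum_{\mathbf E\ne0}\tau(\mathbf E)\,\zeta^{w(\mathbf E)},\qquad\tau(\mathbf E)=\Pr[\operatorname{rank}(\mathbf A+\mathbf E)=k],\tag{13}$$
where $w$ counts nonzero entries. Only ranks $s=\operatorname{rank}\mathbf E\le2k$ contribute.

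Let $s_1$ be the dimension of the intersection of the column spaces of $\mathbf A$ and $\mathbf E$, and define $s_2$ likewise for their row spaces. Sylvester's inequality, applied to the concatenated rank factorizations, gives
$$\operatorname{rank}(\mathbf A+\mathbf E)\ge k+s-s_1-s_2.$$
The two spaces of $\mathbf A$ are independent and uniform. A union bound over $j$-dimensional subspaces gives $\Pr[s_1\ge j]\le q^{js-j(m-k)}$, and the same holds for $s_2$. Rank $k$ requires $s_1+s_2\ge s$, so
$$\tau(\mathbf E)\le(s+1)\,q^{-s(m-3k)}.$$

Choose $\beta,\delta\in(0,\frac12)$ with $2\omega(\beta)\le\frac14\log q$ and $\omega(\delta)\le\frac\beta2\log(1/\zeta)$. For $x\le\frac12$, at most $2^{n\omega(x)}$ vectors of length $n$ have weight at most $xn$. The terms of (13) are covered by three cases.

*Case 1: $w\le\beta sm$.* A rank-$s$ matrix is determined by $s$ rows and $s$ columns that meet in an invertible submatrix. There are thus at most $m^{2s}2^{2sm\omega(\beta)}$ such matrices. For $\alpha_0\le\frac16$, their contribution is at most
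$$\sum_{s\ge1}(s+1)\big(m^2q^{-m/4}\big)^s=o(1).$$

*Case 2: $\beta sm<w\le\delta^2m^2$.* Call a row light if its weight is at most $\delta m$. At most $\delta m$ rows are not light. Choose a basis for the span of the light rows from among those rows, and extend it to a basis $y_1,\dots,y_s$ of the row space. Write $\mathbf E=\sum_jx_jy_j^\top$.

For each added basis vector $y_j$, the vector $x_j$ vanishes at the light rows. Every term therefore has a factor of weight at most $\delta m$, and there are at most $(2q^m2^{m\omega(\delta)})^s$ such matrices. Their contribution is at most
$$\sum_{s\ge1}(s+1)\big(2q^{3k}\zeta^{\beta m/2}\big)^s,$$
which is $o(1)$ for small $\alpha_0$.

*Case 3: $w>\delta^2m^2$.* The sum of $\tau(\mathbf E)$ over all $\mathbf E$ is the number of rank-$k$ matrices, which is at most $q^{2km}$. The contribution is at most $q^{2km}\zeta^{\delta^2m^2}$, which is $o(1)$ for small $\alpha_0$. ∎
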